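# Optimal Deterministic Policies and the Exact Price of a Fixed Threshold under Persistent Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much improvement a decision-maker can induce when effort pays off gradually and agents are impatient. Xie, Tan, and Zhang (2024) introduced this game and optimized a single fixed threshold. We optimize over all deterministic history-dependent policies, for agents who differ in initial qualification and are free to underperform. We show that memoryless thresholds that descend over time suffice, and we determine exactly how much a fixed threshold can lose in the worst case. For the original dynamics, with improvement measured in log-odds, the best fixed threshold secures a fraction $m\approx0.316$ of the optimum in every population. The fraction is tight, and $m$ is the constant that governs whether a single agent invests. This is one case of a formula that also covers the original objective, general learning curves and discount functions, and effort with log-convex marginal returns. For linear costs, the results extend to undetectable manipulation. Finally, we measure improvement by the growth rate and allow private discount rates and randomized policies. The loss is then constant under a common rate and logarithmic in the range of rates when these are independent of qualification. Under correlation it is unbounded.

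## 1 Introduction

Lenders, universities and employers use scoring rules to decide whom to accept, and applicants respond by investing in their qualifications. A central goal of strategic classification is to find the rule that induces the most genuine improvement (Kleinberg and Raghavan 2020; Haghtalab et al. 2020).

Most models let effort take effect at once. Xie, Tan, and Zhang (2024), henceforth XTZ, proposed one in which an investment keeps raising the agent's qualification while the value of acceptance is discounted. Their decision-maker posts one threshold and never changes it. They determined which agents invest and showed that a best threshold exists.

Delay, however, gives the decision-maker a second instrument. Early acceptance is worth more than late acceptance, so a binary decision becomes a graded reward. The decision-maker can also watch each agent over time, set personal goals, and reward progress. This raises two questions. *What is the best policy among all of these? How much does a fixed threshold give up?*

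Our contributions are as follows. In items 1–3, policies are deterministic, agents differ only in initial qualification, and Assumption 3.1 holds.

1. We show that descending thresholds are as good as arbitrary history-dependent policies, and give an approximation scheme for finite populations (Sec. 4).
2. We find the exact worst-case ratio between the optimal policy and the best fixed threshold. This is our main result. In the XTZ model with discount rate $\rho$, the ratio is $1/m\approx3.16$ for log-odds improvement and $2/[\rho(1-e^{-2m/\rho})]$ for their similarity objective (Sec. 5).
3. For linear costs of effort and manipulation, we show that a waiting period removes manipulation without any detection, at no loss relative to other policies. We again find the exact ratio (Sec. 6).
4. For the XTZ dynamics, finite populations and the growth-rate objective, we determine the order of the loss under private patience and randomized policies (Sec. 7).

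Proofs are in App. A.

## 2 Related Work

### 2.1 Improvement

Following Hardt et al. (2016), Kleinberg and Raghavan (2020) characterized the efforts that a static rule can induce in one agent. For populations, Haghtalab et al. (2020) optimized within linear and linear-threshold rules, and Ahmadi et al. (2022) placed several targets for agents who move to the nearest reachable one. Closest to our question, Augias and Perez-Richet (2023) proved that pass-fail rules are optimal in a one-shot investment model whose designer values the quality of those selected. Immorlica, Stoddard, and Syrgkanis (2015) gave constant-factor guarantees for simple badge systems. These models have no delay.

### 2.2 Dynamic Policies

Harris, Heidari, and Wu (2021) and Huang, Alkarmi, and Liu (2026a,b) showed that lasting effects of effort can make honesty attractive under a sequence of regressions or a ladder of classifiers. Sec. 6 uses the same force. McClellan (2022) derived falling approval standards as a way to keep an experimenter from quitting, and Cetemen and Dilmé (2026) designed dynamic tests of a fixed type. We know of no earlier comparison between fixed thresholds and unrestricted history-dependent policies under delayed improvement.

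### 2.3 Mechanism Design

We borrow three ideas. Working with downward incentive constraints alone goes back to Moore (1984); see also Krähmer and Strausz (2024). Our upper bound is modeled on the decomposition of a monotone allocation into posted prices that underlies Myerson (1981). Here no exact decomposition is available, because the acceptance date changes both the reward and the cost of improving. Lemma A.3 takes its place. The last construction in Sec. 7 adapts the lottery constructions of Briest et al. (2010) and Hart and Nisan (2013).

## 3 Problem Formulation

**Agent qualification dynamics.** In XTZ, an agent has similarity $x_t\in(0,1)$ to an ideal profile and invests effort $k$ at time $0$. Their Lemma 3.2, based on Dean and Morgenstern (2022), gives
$$x_t^{-2}-1=(x_0^{-2}-1)(1+k)^{-2t}.$$
Call the log-odds $y=-\frac12\ln(x^{-2}-1)$ the agent's *level*. Then $y_t=y_0+t\ln(1+k)$. As in their utility calculation, we treat time as continuous.

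More generally, an agent of *type* $y\in\mathbb R$ who invests $k\ge0$ has level
$$y+g(t)\,\zeta(k)$$
at time $t$. Here $g$ is the learning curve and $\zeta$ is the return to effort. We write $c=\zeta^{-1}$.

**Agent's utility.** An agent accepted at time $t$ receives $D(t)-k$. An agent who is never accepted receives $-k$, so efforts above $1$ are never chosen. Let $G(w)=g(D^{-1}(w))$ be the value of the learning curve at the date when acceptance is worth $w$.

**Assumption 3.1.**

1. $g\geq 0$ is continuous, nondecreasing, and positive for $t>0$.
2. $D$ is continuous and decreases strictly from $D(0)=1$ to $D(\infty)=0$. Also, $G$ is integrable on $(0,1]$.
3. $\zeta$ is a concave, increasing $C^1$ bijection of $[0,\infty)$, with $\zeta'(0)=1$ and $\ln\zeta'$ convex.

The *XTZ model* is $g(t)=t$, $\zeta(k)=\ln(1+k)$ and $D(t)=e^{-\rho t}$, where $\rho=\ln(1+r)$ for their discounting factor $r$. The assumption also admits linear returns, saturating learning curves, and immediate improvement ($g\equiv1$).

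Two numbers summarize the environment:
$$S=\int_0^1G(w)\,dw,\qquad R=\max_{0<w\le1}G(w)\zeta(w).\tag{1}$$
The maximum exists because $G(w)\zeta(w)\le\int_0^wG\to0$ as $w\to0$. The *reach* $R$ is the largest gain in level that an agent will make in exchange for acceptance. In the XTZ model,
$$S=\frac1\rho,\qquad R=\frac m\rho,\qquad m=\max_{0<w<1}\ln(1/w)\ln(1+w)\approx0.316 .$$
This $m$ is the constant in their Thm. 4.1.

**Decision-maker's policy.** At each time the agent shows a score, which may be any number up to its true level. It may also send messages. A *deterministic policy* is any rule that decides, from the record so far, whether to accept the agent now.

The freedom to underperform is useless against a fixed threshold, so it leaves the XTZ analysis unchanged. It is also useless against any rule that never accepts a uniformly better record later. It does defeat the rule that reads the initial score and demands $R$ more, since agents would start by scoring low.

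**Stackelberg game.** The decision-maker commits to a policy, and agents best respond. As usual, we consider policies under which best responses exist, and the decision-maker selects among them measurably. Let $\theta_\pi(y)$ be the true level at which type $y$ is accepted under $\pi$, with $\theta_\pi(y)=y$ if it is never accepted.

**Objective.** For a distribution $F$ of types, the decision-maker's utility is
$$U_d(\pi)=\int\big[\phi(\theta_\pi(y))-\phi(y)\big]\,dF(y),$$
where $\phi$ has a continuous, positive and bounded derivative. The *level objective* is $\phi(y)=y$. The *similarity objective* of XTZ is $\phi(y)=(1+e^{-2y})^{-1/2}$.

A fixed threshold $\theta$ raises exactly the types in $[\theta-R,\theta)$, and raises them to $\theta$. Let $\mathrm{FIX}(F)$ be the supremum of $U_d$ over fixed thresholds, and $\mathrm{OPT}(F)$ its supremum over all deterministic policies.

## 4 Optimal Policy & Descending Thresholds

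A *descending threshold* has bars $\theta_1<\dots<\theta_n$ and dates $s_1>\dots>s_n$. Nobody is accepted before $s_n$, and from date $s_i$ on, a score of $\theta_i$ suffices. The rule is the same for everyone and uses only the current score.

If $g(t)>0$, the value to type $y$ of being accepted at date $t$ in return for reaching $\theta$ is
$$V_y(t,\theta)=D(t)-c\!\left(\frac{(\theta-y)_+}{g(t)}\right).$$

A *plan* lists types $y_1<\dots<y_n$ and targets $\theta_i>y_i$. It is *increasing* if $\theta_1<\dots<\theta_n$. Its *guarantee* is
$$\Delta(y)=\max\{(\theta_i-y)_+:y_i\le y\},$$
with $\Delta(y)=0$ for $y<y_1$. To *prune* a plan, delete every entry whose target is at most some earlier target. This makes the plan increasing and preserves its guarantee.

The following procedure opens each bar as late as possible.

> **Algorithm 1: Latest dates.** The input is an increasing plan. Set $v_1=0$. For $i=1,\dots,n$:
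>
> 1. Let $s_i$ be the largest $s$ with $g(s)>0$ and $V_{y_i}(s,\theta_i)\ge v_i$. If there is none, fail.
> 2. If $i<n$, set $v_{i+1}=V_{y_{i+1}}(s_i,\theta_i)$.

**Theorem 4.1 (Descending thresholds suffice).** *Under Assumption 3.1:*

1. *Given an increasing plan, some deterministic policy raises every $y_i$ to at least $\theta_i$ if and only if Algorithm 1 succeeds. In that case $(\theta_i,s_i)_i$ is a descending threshold, and it raises every type $y$ by at least $\Delta(y)$.*
2. *For every $F$,*
$$\mathrm{OPT}(F)=\sup\int\big[\phi(y+\Delta(y))-\phi(y)\big]\,dF(y),\tag{2}$$
*where the supremum is over plans on which Algorithm 1 succeeds.*
3. *If $F$ has $n$ types, a descending threshold worth at least $(1-\varepsilon)\mathrm{OPT}(F)$ can be found in $\mathrm{poly}(n,1/\varepsilon)$ operations. Here $R$ is given, and a step of Algorithm 1 or an evaluation of $\phi$ or $\phi^{-1}$ counts as one operation.*

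In a finite population, part 1 matches any deterministic policy agent by agent. Entry tests, personal goals and progress reports therefore add nothing.

## 5 The Exact Price of a Fixed Threshold

**Theorem 5.1 (Exact ratio).** *Let Assumption 3.1 hold, and suppose $e^{ay}\phi'(y)$ is nondecreasing for some $a\ge0$. Put $\lambda=aR/(1-e^{-aR})$, with $\lambda=1$ if $a=0$. Then every population satisfies*
$$\mathrm{OPT}(F)\le\lambda\,\frac SR\,\mathrm{FIX}(F).$$
*If $e^{ay}\phi'(y)$ is also bounded, the factor $\lambda S/R$ cannot be lowered, even among populations with continuous densities.*

The level objective has $a=0$. The similarity objective has $a=2$, because $e^{2y}\phi'(y)=\phi(y)^3$ is increasing and bounded.

**Corollary 5.2.** *In the XTZ model,*
$$\sup_F\frac{\mathrm{OPT}(F)}{\mathrm{FIX}(F)}=\begin{cases}\dfrac1m\approx3.16&\text{for the level objective},\\[2ex]\dfrac{2}{\rho\,(1-e^{-2m/\rho})}&\text{for the similarity objective}.\end{cases}$$

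The second ratio is about $41$ at $r=0.05$. The populations that we use to approach it lie close to similarity $1$, where further learning adds little similarity.

To interpret the formula, note that a stronger agent can claim any reward offered to a weaker one. The whole population thus shares one unit of incentive. A fixed threshold spends that unit in one place and buys $R$. A descending threshold can spend each slice $dw$ on a different group and buy $G(w)\,dw$, which adds up to $S$. The main work is to show that groups with overlapping ranges of improvement cannot yield more.

Table 1 lists further cases.

| Learning curve | Discounting | Return to effort | Worst-case ratio |
|---|---|---|---|
| $g\equiv1$ | any | $k$ | $1$ |
| any concave $g$ | $e^{-\rho t}$ | $k$ | at most $e$, with equality for $g(t)=t$ |
| $g(t)=t$ | $e^{-\rho t}$ | $\ln(1+k)$ | $1/m$ |
| $g(t)=t$ | $(1+t)^{-\alpha}$, $\alpha>1$ | any | at least $1/(\alpha-1)$ |

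*Table 1: The ratio $S/R$ for the level objective, under Assumption 3.1.*

In the first row, $D(t)$ can be read as an acceptance probability. With immediate improvement and linear cost, thresholds are therefore optimal among all randomized classifiers, for every population.

In the second row, Jensen's inequality gives $S\le g(1/\rho)\le eR$. This parallels the factor $e$ between welfare and revenue under a monotone hazard rate (Dhangwatnotai, Roughgarden, and Yan 2015).

In the last row, $S=1/(\alpha-1)$ and $R\le1$. The guarantee of a fixed threshold vanishes as discounting approaches the hyperbolic form $1/(1+t)$.

## 6 Manipulation & Waiting Periods

Now let $\zeta(k)=k$, and let the agent also buy an *offset* $b\ge0$ at cost $\gamma b$, where $\gamma>0$. It may then show any score up to its true level plus $b$. Offsets act immediately and are never detected. The decision-maker values only true improvement. This differs from the manipulation model of XTZ, which has a speed limit and a detection probability.

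Assume that $t_\gamma=\min\{t:g(t)\ge1/\gamma\}$ exists. Otherwise an offset is always cheaper than effort. Define $S_\gamma$ and $R_\gamma$ by (1) with $w$ restricted to $(0,D(t_\gamma)]$.

**Theorem 6.1 (Waiting removes manipulation).** *In this model, under Assumption 3.1:*

1. *The supremum of $U_d$ over deterministic policies is approached by descending thresholds that accept nobody before $t_\gamma$ and under which nobody manipulates.*
2. *Thm. 5.1 holds with $S_\gamma,R_\gamma$ in place of $S,R$, if $\mathrm{FIX}$ refers to fixed thresholds that open at $t_\gamma$.*
3. *Let $g(t)=t$, $D(t)=e^{-\rho t}$ and $\gamma\le\rho$. A fixed threshold that opens at time $0$ induces no improvement. For thresholds that open at $1/\gamma$, the worst-case ratio under the level objective is exactly $1+\gamma/\rho$.*

In part 3, a single threshold with a waiting period becomes nearly optimal as manipulation becomes cheap. Cheap manipulation remains harmful, since the reach falls to $R_\gamma=e^{-\rho/\gamma}/\gamma$.

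## 7 Private Patience & Lotteries

We return to the XTZ model without manipulation. A type is now a pair $(y,\rho)$ with a private discount rate. Populations are finite, and the largest rate is at most $\kappa$ times the smallest. A *randomized policy* may use hidden coins and may exchange messages with the agent before it invests.

A lottery can inflate the level at acceptance by occasionally accepting very late. We therefore use the *growth objective* $\mathbb E[\ln(1+k)]$, which is proportional to the level gained by any fixed date.

**Theorem 7.1 (Heterogeneous patience).** *Under the growth objective, the worst-case ratio of the optimal policy to the best fixed threshold is as follows.*

| Policies | Common $\rho$ | $\rho$ independent of $y$ | Arbitrary correlation |
|---|---|---|---|
| Deterministic | $\Theta(1)$ | $\Theta(1+\log\kappa)$ | $\Theta(1+\log\kappa)$ |
| Randomized | $\Theta(1)$ | $\Theta(1+\log\kappa)$ | $\infty$ for every $\kappa>1$ |

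*The implied constants are absolute. The first row also holds for the level objective.*

Hence arbitrarily small differences in patience, when correlated with qualification, can make lotteries better than every deterministic policy by an unbounded factor.

## 8 Conclusions & Limitations

When agents differ only in where they start, descending thresholds exhaust what deterministic policies can do. The worst-case loss of a fixed threshold under the level objective is then $S/R$. Persistent improvement with exponential discounting costs it a constant factor in the XTZ model, while nearly hyperbolic discounting or widely varying patience can cost much more.

Our analysis assumes commitment, noiseless one-dimensional scores, and dynamics of the form $y+g(t)\zeta(k)$. It does not cover the forgetting dynamics of XTZ. The exact ratios concern deterministic policies. For randomized policies we determine only orders of magnitude, under a different objective.

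## Ethical Consideration Statement

Descending thresholds obtain their gains by making weaker applicants wait longer. Our objectives count neither that burden nor the cost of effort, and both should be weighed before such a rule is used.

## A Proofs

### A.1 Proof Details of Thm. 4.1

For $y\le y'$, define the advantage of the higher type by
$$I_{y,y'}(t,\theta)=V_{y'}(t,\theta)-V_y(t,\theta)=\int_y^{y'}\frac{\mathbf 1(x<\theta)}{g(t)}\,c'\!\left(\frac{(\theta-x)_+}{g(t)}\right)dx .$$
Since $c$ is increasing and convex,
$$I_{y,y'}(t,\theta)\text{ is nonnegative, nondecreasing in }\theta\text{, and nonincreasing in }t.\tag{3}$$

Call a plan *feasible* if there are dates $t_i$ with $g(t_i)>0$ and numbers $u_i$ such that
$$0\le u_i\le V_{y_i}(t_i,\theta_i),\qquad u_j-u_i\ge I_{y_i,y_j}(t_i,\theta_i)\quad(i<j).\tag{4}$$
Deleting entries preserves feasibility. By (3), so does lowering targets.

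**Lemma A.1.** *If types $y_1<\dots<y_n$ improve under a deterministic policy $\pi$, then the plan with targets $\theta_i=\theta_\pi(y_i)$ is feasible.*

**Proof.** Let $t_i$ be the acceptance date of $y_i$. Its utility is $u_i=V_{y_i}(t_i,\theta_i)\ge0$, and its return to effort is $z_i=(\theta_i-y_i)/g(t_i)$.

For $j>i$, let type $y_j$ choose the return $z=(\theta_i-y_j)_+/g(t_i)\le z_i$. Its lead over $y_i$ at time $t$ is $y_j-y_i-g(t)(z_i-z)$. This is nonincreasing in $t$ and nonnegative at $t_i$. Thus $y_j$ can reproduce the record of $y_i$ through time $t_i$ and be accepted then. It follows that $u_j\ge V_{y_j}(t_i,\theta_i)$, which gives (4). ∎

**Lemma A.2.** *Consider an increasing plan.*

*(a) If it is feasible with dates $t_i$, then Algorithm 1 succeeds and $s_i\ge t_i$.*

*(b) If Algorithm 1 succeeds, then $V_{y_i}(s_i,\theta_i)=v_i$ and $s_1>\dots>s_n$. Under the resulting descending threshold, every type $y\ge y_i$ has a best response that ends at level at least $\theta_i$.*

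**Proof.** By (3), every $v_i$ computed by the algorithm is nonnegative. A date admitted in step 1 therefore satisfies $0<\theta_i-y_i\le g(s)\zeta(D(s))$. The right side tends to $0$, so the admitted dates are bounded. If there are any, continuity gives a largest one, at which equality holds. Consequently,
$$V_{y_i}(s_i,\theta_i)=v_i,\qquad v_{i+1}=v_i+I_{y_i,y_{i+1}}(s_i,\theta_i).\tag{5}$$

(a) We show by induction that $v_i\le u_i$. This holds for $i=1$. If it holds for $i$, then $t_i$ is admitted, so $s_i\ge t_i$. By (3)–(5),
$$v_{i+1}\le u_i+I_{y_i,y_{i+1}}(t_i,\theta_i)\le u_{i+1}.$$

(b) First,
$$V_y(s,\theta_i)\le V_y(s_i,\theta_i)\qquad(s\ge s_i,\ y\ge y_i).\tag{6}$$
This holds at $y=y_i$ by the choice of $s_i$, and extends upward by (3). If $s_{i+1}\ge s_i$, then $\theta_{i+1}>\max(\theta_i,y_{i+1})$ and (6) give the contradiction
$$v_{i+1}=V_{y_{i+1}}(s_{i+1},\theta_{i+1})<V_{y_{i+1}}(s_{i+1},\theta_i)\le v_{i+1}.$$
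So the dates decrease.

By (5), type $y_j$ is indifferent between $(s_j,\theta_j)$ and $(s_{j-1},\theta_{j-1})$. By (3), all higher types weakly prefer the former. Also $V_y(s_1,\theta_1)\ge0$ for $y\ge y_1$. With (6), this shows that a type $y\ge y_i$ likes $(s_i,\theta_i)$ at least as much as quitting, or clearing a lower bar at any date when it is open.

A best response exists because each $V_y(\cdot,\theta_j)$ is continuous on $[s_j,\infty)$ and is at most $D$, which tends to $0$. Hence some best response clears a bar of at least $\theta_i$. ∎

**Part 1.** Apply Lemma A.1, lower the targets to those of the plan, and apply Lemma A.2(a). The converse and the guarantee follow from Lemma A.2(b).

**Part 2.** Part 1 gives "$\ge$" in (2). For the other direction, fix a policy $\pi$. For each rational $q$, let
$$E_q=\{y:\theta_\pi(y)>\max(y,q)\}.$$
Choose a countable subset of $E_q$ that has a point at or below every point of $E_q$. Enumerate the union of these subsets.

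The first $N$ points, with targets given by $\theta_\pi$, form a feasible plan. After pruning, Algorithm 1 succeeds on it. The guarantees $\Delta_N(y)$ increase with $N$, and their limit is at least $q-y$ whenever $y\in E_q$. The limit is thus at least $\theta_\pi(y)-y$ for every $y$. Monotone convergence proves (2).

**Part 3.** We use the usual rounding for knapsack problems. Let $p_i$ be the mass of type $y_i$, and set
$$M=\max_ip_i[\phi(y_i+R)-\phi(y_i)]\le\mathrm{OPT}(F),\qquad\eta=\varepsilon M/n.$$
Allow type $y_i$ only the targets $\theta\in(y_i,y_i+R]$ for which $p_i[\phi(\theta)-\phi(y_i)]$ is a multiple of $\eta$. There are at most $n/\varepsilon$ of these. Define the *worth* of a successful plan as
$$\sum_i\big\lfloor p_i[\phi(y_i+\Delta(y_i))-\phi(y_i)]/\eta\big\rfloor\le n^2/\varepsilon ,$$
where the sum is over all types. Rounding down the targets of any policy $\pi$, deleting zero gains and pruning gives a successful plan of worth at least $U_d(\pi)/\eta-n$. It therefore suffices to maximize worth.

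Among partial plans with the same last entry, a smaller $v$ gives a weakly later date. By (3) and (5), it also gives a weakly smaller next $v$. A dynamic program thus needs to store only the least $v$ for each pair consisting of a last entry and the worth contributed by the types below it. There are polynomially many such pairs and transitions. ∎

### A.2 Proof Details of Thm. 5.1

#### Upper bound

By (2), it suffices to bound the guarantee of a plan on which Algorithm 1 succeeds. Put $w_0=0$ and $w_i=D(s_i)$, so that $w_0<w_1<\dots<w_n\le1$. With $y_{n+1}=\infty$, define
$$W(y)=w_i,\qquad z(y)=\frac{(\theta_i-y)_+}{G(w_i)}\qquad\text{for }y\in[y_i,y_{i+1}),$$
and let both vanish below $y_1$. Then $\Delta(y)=G(W(y))z(y)$ for $y\ge y_1$. The indifference in (5) reads
$$c(z(y_i))=c(z(y_i-))+w_i-w_{i-1}.\tag{7}$$

The next lemma bounds an agent's effort by its gains in reward over the types within one reach below it.

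**Lemma A.3.** *For every $y$,*
$$z(y)\le Z(y):=\frac1R\int_{y-R}^y\zeta\big(W(y)-W(x)\big)\,dx.$$

**Proof.** Both sides vanish below $y_1$. We show that the inequality survives each jump of $W$ and each interval between jumps.

*At a jump.* Let $\delta=w_i-w_{i-1}$ and $T(z)=\zeta(c(z)+\delta)$. With $k=c(z)$,
$$T'(z)=\frac{\zeta'(k+\delta)}{\zeta'(k)}.$$
This is positive, and it is nondecreasing because $\ln\zeta'$ is convex. So $T$ is increasing and convex. Jensen's inequality and (7) give
$$Z(y_i)=\frac1R\int_{y_i-R}^{y_i}T\big(\zeta(w_{i-1}-W(x))\big)\,dx\ge T(Z(y_i-))\ge T(z(y_i-))=z(y_i).$$

*Between jumps.* For $y\in[y_i,y_{i+1})$, the integrand $\zeta(w_i-W(x))$ lies in $[0,\zeta(w_i)]$. By (1), $\zeta(w_i)/R\le1/G(w_i)$. Hence
$$Z(y)\ge Z(y_i)-(y-y_i)\frac{\zeta(w_i)}R\ge z(y_i)-\frac{y-y_i}{G(w_i)}=\frac{\theta_i-y}{G(w_i)}.$$
Since $Z(y)\ge0$, we get $Z(y)\ge z(y)$. ∎

We now compare the plan with a mixture of fixed thresholds. Give the threshold $y_i+R$ the weight
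$$\mu_i=\frac1R\int_{w_{i-1}}^{w_i}G(w)\,dw,\qquad\text{so that}\quad\sum_i\mu_i\le\frac SR.$$
Under that threshold, type $y$ contributes
$$A_i(y)=\int_0^R\phi'(y+s)\,\mathbf 1(y-R+s<y_i\le y)\,ds.$$
We claim that for every $y$,
$$\phi(y+\Delta(y))-\phi(y)\le\lambda\sum_i\mu_iA_i(y).\tag{8}$$
Integrating (8) against $F$ proves the upper bound, since $\int A_i\,dF\le\mathrm{FIX}(F)$.

The claim is trivial below $y_1$. Fix $y\ge y_1$, write $w=W(y)$ and $\Delta=\Delta(y)$, and let
$$h(s)=\frac{G(w)}R\,\zeta\big(w-W(y-R+s)\big),\qquad0\le s\le R.$$
This function is nonincreasing, and $0\le h\le1$ by (1). Lemma A.3 gives $\int_0^Rh\ge\Delta$. Therefore $\Delta\le R$, and
$$\int_\sigma^Rh(s)\,ds\ge(\Delta-\sigma)_+\qquad(0\le\sigma\le R).\tag{9}$$
Because $G$ is nonincreasing and $\zeta(k)\le k$,
$$\sum_i\mu_i\mathbf 1(y-R+s<y_i\le y)=\frac1R\int_{W(y-R+s)}^wG\ \ge h(s).$$
Thus (8) follows from
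$$\lambda\int_0^R\phi'(y+s)h(s)\,ds\ge\int_0^\Delta\phi'(y+s)\,ds.\tag{10}$$

The function $e^{as}\phi'(y+s)$ is continuous, positive and nondecreasing. So on $[0,R]$, $\phi'(y+s)$ is a nonnegative mixture of the functions $e^{-as}\mathbf 1(s\ge\sigma)$ with $0\le\sigma<R$. It suffices to check (10) for each of them.

The average of $e^{-as}$ over $[\sigma,R]$ is at least $e^{-a\sigma}/\lambda$. Both $e^{-as}$ and $h$ are nonincreasing, so Chebyshev's integral inequality and (9) give
$$\lambda\int_\sigma^Re^{-as}h(s)\,ds\ge e^{-a\sigma}(\Delta-\sigma)_+\ge\int_0^\Delta e^{-as}\mathbf 1(s\ge\sigma)\,ds.$$
This proves (10), and with it the upper bound.

#### Tightness

Let $\delta=1/(n+1)$. For $i=1,\dots,n$, set
$$y_i=Y+2Ri,\qquad\Delta_i=G(i\delta)\zeta(\delta)\in(0,R],\qquad\theta_i=y_i+\Delta_i.$$
Take $t_i=D^{-1}(i\delta)$ and $u_i=(i-1)\delta$. Then $V_{y_i}(t_i,\theta_i)=u_i$, and $I_{y_i,y_j}(t_i,\theta_i)=\delta$ for $j>i$. The plan is increasing and feasible, so a descending threshold achieves it.

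Give $y_i$ mass proportional to $1/[\phi(y_i+R)-\phi(y_i)]$. A fixed threshold moves at most one type, by at most $R$. Hence
$$\frac{\mathrm{OPT}(F)}{\mathrm{FIX}(F)}\ge\sum_{i=1}^n\frac{\phi(y_i+\Delta_i)-\phi(y_i)}{\phi(y_i+R)-\phi(y_i)}.$$
Since $e^{ay}\phi'(y)$ has a finite positive limit, the right side tends as $Y\to\infty$ to
$$\frac\lambda R\sum_{i=1}^n\int_0^{\Delta_i}e^{-as}\,ds.$$
As $n\to\infty$, we have $\max_i\Delta_i\le\delta G(\delta)\to0$ and $\sum_i\Delta_i\to S$. The last display therefore tends to $\lambda S/R$.

Finally, spread each atom continuously over a short interval to its right. This changes the value of the guarantee and the bound on $\mathrm{FIX}$ by arbitrarily little. ∎

### A.3 Proof Details of Thm. 6.1

**Part 1.** Suppose an agent invests $k>0$ and is accepted at $t<t_\gamma$. Replacing the effort by an extra offset $g(t)k$ permits the same record at lower cost. So every improving type is accepted at or after $t_\gamma$.

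Lemma A.1 still holds. If type $y_i$ buys offset $b_i$, take $u_i=V_{y_i}(t_i,\theta_i)-\gamma b_i$, and let the imitating type buy $b_i$ as well. Lemma A.2(a) then gives dates $s_i\ge t_i\ge t_\gamma$.

Under the resulting threshold, an offset $b$ used to clear a bar at time $t\ge t_\gamma$ can be replaced by extra effort $b/g(t)\le\gamma b$. Honest best responses therefore remain best responses. The argument for (2) now applies unchanged.

**Part 2.** By the same replacement, a fixed threshold $\theta$ that opens at $t_\gamma$ raises exactly the types in $[\theta-R_\gamma,\theta)$, and does so honestly. The plans from part 1 have $w_i\le D(t_\gamma)$, so the upper bound in App. A.2 holds with $S_\gamma$ and $R_\gamma$. For tightness, take $\delta=D(t_\gamma)/(n+1)$.

**Part 3.** Here $t_\gamma=1/\gamma\ge1/\rho$. Thus $R_\gamma=t_\gamma e^{-\rho t_\gamma}$ and $S_\gamma=(t_\gamma+1/\rho)e^{-\rho t_\gamma}$, whose ratio is $1+\gamma/\rho$.

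Now let the threshold open at time $0$, and suppose an agent at distance $\Delta$ below it invests. It is accepted at some $t\ge t_\gamma$, so its utility is at most $e^{-\rho t}-\Delta/t\le1/e$. Its utility is nonnegative, so $\Delta\le1/(e\rho)$. Buying the offset $\Delta$ at once would give $1-\gamma\Delta\ge1-1/e$, which is larger. This is a contradiction. ∎

### A.4 Proof Details of Thm. 7.1

We use $1/4<\ln(1+1/e)\le m\le1/e<3/8$. We also need one estimate. Suppose an agent willingly gains $\Delta>0$ before a deterministic acceptance date, and put $C=\rho\Delta$ and $z=\ln(1+k)$. Then $z\le k\le e^{-C/z}\le2z^2/C^2$, so
$$z\ge C^2/2.\tag{11}$$

#### Upper bounds

Split the rates into at most $1+\log_2\kappa$ bands $[\rho_0,2\rho_0)$. We show that each band contributes $O(\mathrm{FIX})$. Rescaling time and level by $\rho_0$, assume $\rho\in[1,2)$.

Divide the levels into cells $[j/16,(j+1)/16)$. Under the threshold $(j+2)/16$, every agent of the band in cell $j$ has $1/16<C<1/4<m$, and so invests. It gains more than $1/16$, and its growth rate is at least $1/512$ by (11). Under either objective,
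$$\text{the mass of the band in any one cell is at most }512\,\mathrm{FIX}.\tag{12}$$

Call a sequence of types a *chain* if each level exceeds the previous one by at least $2$. Any choice of one type per cell splits into $33$ chains. Fix a policy and a chain. For its $i$th type, let $\rho_i$ be the rate, $k_i$ the expected effort, and $\tau_i$ the acceptance time. Put $L_i(\rho)=\mathbb E[e^{-\rho\tau_i}]$.

Type $i$ can invest nothing and simulate the strategy of type $i-1$, including its possibly random effort $K$. It can show the required scores at least until time $2/K$. The reward lost by stopping then is at most $e^{-2/K}\le K/2$, and nothing is lost if $K=0$. With $L_0=k_0=0$, we obtain
$$L_i(\rho_i)-k_i\ge L_{i-1}(\rho_i)-\tfrac12k_{i-1}.\tag{13}$$

*Common or independent rates.* If the types in a chain share a rate, (13) telescopes to $\sum_ik_i\le2$. For each rate $\rho$, choose in each cell the type with that rate whose expected effort is largest. By independence and (12), the mass of rate $\rho$ in a cell is at most $512\,\mathrm{FIX}\cdot\Pr(\rho\mid\text{band})$. Since $\ln(1+k)\le k$, summing over rates shows that the band contributes at most $512\cdot33\cdot2\,\mathrm{FIX}$.

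*Deterministic policies.* Keep only the types that invest. Each gains at most $m<2$ before acceptance, so the simulation loses nothing and the last term of (13) can be dropped. With $\omega_i=e^{-\tau_i}$ and $\omega_0=0$, we get
$$0<k_i\le\omega_i^{\rho_i}-\omega_{i-1}^{\rho_i}\le2(\omega_i-\omega_{i-1}).$$
Hence
$$\sum_ik_i\le2,\qquad\sum_i\tau_ik_i\le2\int_0^1\ln(1/\omega)\,d\omega=2.$$
These bound the total growth rate and the total level gain along the chain. Choose in each cell the type with the largest value of the objective. By (12), the band again contributes at most $512\cdot33\cdot2\,\mathrm{FIX}$.

#### The logarithmic lower bound

Let $J=1+\lfloor\log_4\kappa\rfloor$. We use unnormalized masses, with level and rate independent. For $1\le j,l\le J$:

- Rate $4^{-l}$ has mass $2^{-l}$.
- Cluster $j$ has mass $2^j$, spread evenly over the levels $\theta_j-(4^j+i)/8$ for $1\le i\le4^j$, where $\theta_j=-j4^{J+1}$.

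Let bar $\theta_j$ open at date $4^j$. An agent in cluster $j$ with rate $4^{-j}$ has $1/8<C\le1/4$ for this bar. Clearing it on its opening date yields at least $e^{-1}-(e^{1/4}-1)>e^{-4}$. Lower bars yield at most $e^{-4}$, and higher bars are beyond its reach. So it clears $\theta_j$, with growth rate at least $1/128$ by (11). These agents have total mass $J$, and the policy earns at least $J/128$.

A fixed threshold moves agents in at most one cluster, say $j$. At rate $4^{-l}$ it moves at most $8m4^l+1\le4^{l+1}$ of that cluster's $4^j$ levels. Growth rates are below $1$, so it earns at most
$$\sum_l2^{j-l}\min(1,4^{l+1-j})\le6.$$
The ratio is $\Omega(J)$.

For the level objective, give rate $4^{-l}$ mass $8^{-l}$ instead. The descending threshold then earns at least $J/8$. Gains at rate $4^{-l}$ are below $4^l$, so a fixed threshold still earns at most $6$.

#### Unboundedness under correlation

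Fix $\kappa>1$ and a positive integer $J$. Let $\beta$ range over $J$ points of $[e^{-\kappa},e^{-1}]$ with spacing $\eta=(e^{-1}-e^{-\kappa})/J$. Let $\ell$ range over $\{1/J^2,2/J^2,\dots,1\}$. List the $J^3$ pairs $(\ell_i,\beta_i)$ in nondecreasing order of $\ell$. Type $i$ has level $2i$, rate $\ln(1/\beta_i)\in[1,\kappa]$, and mass $J^{-3}$.

Lottery $i$ accepts at date $1$ with probability $(1+\ell_i-\beta_i^2)/4$, accepts at date $2$ with probability $\beta_i/2$, and otherwise rejects. To an agent with $e^{-\rho}=\xi$, it is worth
$$\frac\xi4\Big(1+\ell_i+\xi^2-(\xi-\beta_i)^2\Big).$$
An earlier pair has either an $\ell$ smaller by at least $1/J^2\ge\eta^2$, or the same $\ell$ and a different $\beta$. So type $i$ prefers lottery $i$ to each earlier lottery, and to rejection, by at least $k^*=e^{-\kappa}\eta^2/4$.

Award lottery $i$ to an agent who shows $2i$ at time $0$ and $2i+\ln(1+k^*)$ at time $1$. Reject everyone else. Type $i$ cannot show the initial score needed for a later lottery, so investing $k^*$ is a best response for every type. The policy earns $\ln(1+k^*)$, which is of order $J^{-2}$ for fixed $\kappa$.

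A fixed threshold moves at most one type and earns at most $J^{-3}$. The ratio tends to infinity with $J$. ∎
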